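# Lossy Computing with Observation Costs When the Decoder May Return to a Sample

Claude

*Autonomous unpublished manuscript*

*Abstract*—A decoder estimates a symbol-wise function of two sequences $X^n$ and $Y^n$ from a message about $X^n$ and from cost-constrained measurements. Ahmadi and Simeone solved this problem for one measurement per sample. Here a bounded number of measurements per sample is allowed, and we ask what the decoder gains by leaving a sample, measuring others, and returning to it. For finite alphabets and distortions in $[0,1]$, the answer is governed by a single-letter constant $\kappa$, the information about $X$ that a unit of cost can buy: (*i*) Any code with distortion $D$ and cost $\Gamma$ can be replaced by one that never returns, has distortion $2D+\epsilon$ and cost $2\Gamma$, and uses at most $1+12\kappa\Gamma/\epsilon$ times the rate; (*ii*) For $D=\epsilon\le 1/12$, this factor, when large, is best possible up to a constant, so the gain is unbounded, already with three measurements per sample; (*iii*) For lossless recovery of $X^n$, the rate is $H(X)-\kappa\Gamma+o(\Gamma)$ as $\Gamma\to0$, as it would be if the measurements were fed back to the encoder.

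## I. Introduction

A node that computes on remote or stored data rarely acquires them in one sweep. It may first check which records need attention, then consult other records, and only then go back to the first ones. This paper studies how much communication such a schedule can save.

The baseline is the problem of lossy computing with observation costs of Ahmadi and Simeone [1], which combines Yamamoto's function computation problem [2] with the side information "vending machine" of Permuter and Weissman [3]. An encoder describes $X^n$ to a decoder, which then selects one cost-constrained measurement for each pair $(X_i,Y_i)$. Later work allowed the actions to depend on past measurements. With the samples processed in their natural order, this was found not to lower the rate, either on a point-to-point link [4] or in the cascade systems of [5]. The closest work is that of Simeone [6], who allows a decoder with causal reconstruction to repeat a measurement before moving on. It is then optimal to describe a separate decision tree for each sample, and adaptation across samples is again useless [6, Remark 5].

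In all these models, a sample that has been left is never measured again. Removing this restriction has two effects:

1) *Selective repair*: Having learned what one sample requires, the decoder can obtain it by reading a small part of other samples. A few measured bits may then replace arbitrarily many transmitted bits.

2) *Virtual feedback*: The encoder can prepare a reply to every possible measurement outcome and tie each reply to different samples. By choosing which of them to measure, the decoder retrieves the reply that a feedback link would have brought.

Our contributions are as follows. In Sec. III, we bound the factor by which returning can reduce the rate, allowing some slack in distortion and cost. The bound involves neither the alphabet sizes nor the number of measurements per sample. Sec. III-A shows that its order cannot be improved. In Sec. IV, we determine the initial slope of the lossless rate-cost function and find that it equals the slope with feedback.

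The first result is an approximate direct-sum theorem for query algorithms with advice, a subject that goes back to Nisan, Rudich and Saks [7]. Its proof runs the decoder many times on one message. This device is borrowed from the study of cryptographic attacks with preprocessing; see Dong, Liu and Wu [8] and the references therein, and the related presampling technique [9]. The bounds for independent instances in [8], [9] concern success on one randomly selected instance. Here all instances share a budget, and the repeated runs are used to build a source code.

*Notation*: We write $[a,b]$ for the integers from $a$ to $b$ when the meaning is clear. Information is measured in bits, $\log$ has base 2, and $\ln$ is the natural logarithm. A minimum over an empty set is $+\infty$. Typicality and the standard coding lemmas are as in [10].

## II. System Model

The coding problem is defined in Sec. II-A, and the single-letter quantities used to study it in Sec. II-B.

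### A. Lossy Computing with Repeated Measurements

All alphabets are finite. The pairs $(X_i,Y_i)$, $i\in[1,n]$, are i.i.d. with pmf $p(x,y)$, and $p(x)>0$ for all $x$. To take a measurement, the decoder names a sample $i$ and an action $a$ and pays $\Lambda(a)>0$. It receives an outcome drawn from $p(z|X_i,Y_i,a)$, with fresh noise each time. A sample can be measured at most $L$ times.

The *record* $O_i$ of sample $i$ is the list $o=(a_1,z_1,\dots,a_l,z_l)$ of its actions and outcomes, where $0\le l\le L$. Its cost $\Lambda(o)$ is the sum of the costs of its actions. The decoder wishes to estimate $T_i=\mathrm f(X_i,Y_i,O_i)$ under a distortion measure with $0\le d\le1$.

*Definition 1:* An $(n,R,D,\Gamma)$ code consists of

- an encoder, which maps $X^n$ into a message $M\in[1,2^{nR}]$;
- an action function, which maps $M$ and the outcomes so far into the next pair $(i,a)$ or into a decision to stop;
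- a decoding function, which maps $M$ and $O^n$ into $\hat T^n$;

such that
$$\frac1n\sum_{i=1}^n \mathrm E[d(T_i,\hat T_i)]\le D\quad\text{and}\quad \frac1n\sum_{i=1}^n \mathrm E[\Lambda(O_i)]\le\Gamma. \tag{1}$$
The code is *single-visit* if the measurements of each sample are consecutive. The order of the visits and the actions may still depend on all earlier outcomes.

*Definition 2:* $R(D,\Gamma)$ is the infimum of the rates $R$ such that, for every $\xi>0$ and all large $n$, an $(n,R,D+\xi,\Gamma+\xi)$ code exists. The same infimum over single-visit codes is $R_1(D,\Gamma)$.

For comparison, we also consider codes *with feedback*. In these, the $nR$ bits of $M$ are sent in installments between measurements, and may depend on the outcomes so far.

*Remark 1:* With $L=1$ and actions that depend only on $M$, this is the single-decoder model of [1, Sec. II-A], with "do not measure" as the free action. For $L>1$, one can apply the scheme of [1] with decision trees as actions. The resulting code is single-visit.

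### B. Plans and Information per Unit Cost

A *plan* $u$ assigns a *decision* to every record. A decision is either an action, allowed only after fewer than $L$ measurements, or an estimate, which ends the measurements. Plans play the role of the codetrees of [6].

A pmf $p(x,u)$ defines the following experiment. Draw $(X,U)$, draw $Y$ from $p(y|X)$, and execute $U$ on $(X,Y)$. The result is the *trace* $V=(O,\hat T)$. Pad $O$ with blanks to the form $(A_1,Z_1,\dots,A_L,Z_L)$. The chain rule splits $I(X;V)=J+F$ into the parts carried by the outcomes and by the decisions:
$$J=\sum_{l=1}^L I(X;Z_l|A^l,Z^{l-1}),\qquad F=\sum_{l=1}^L I(X;A_l|A^{l-1},Z^{l-1})+I(X;\hat T|O). \tag{2}$$

*Definition 3:* The *information per unit cost* is
$$\kappa=\sup \frac{J}{\mathrm E[\Lambda(O)]}, \tag{3}$$
where the supremum is over all $p(x,u)$ with positive expected cost. The marginal of $X$ is arbitrary, while $p(y|x)$ is kept fixed.

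Note that $\kappa\le\log|\mathcal Z|/\min_a\Lambda(a)$. Finally, let
$$R_{\rm f}(D,\Gamma)=\min F\quad\text{and}\quad R_{\rm c}(D,\Gamma)=\min I(X;U), \tag{4}$$
where $X$ has the source pmf, and both minima are over all $p(u|x)$ with $\mathrm E[d(T,\hat T)]\le D$ and $\mathrm E[\Lambda(O)]\le\Gamma$. The convex program $R_{\rm c}$ has the form of the causal rate-distortion-cost functions in [1, Proposition 2] and [6].

## III. Lossy Computing with Repeated Measurements

We begin with bounds that identify a case in which returning is useless.

*Proposition 1:* We have
$$R_{\rm f}(D,\Gamma)\le R(D,\Gamma)\le R_1(D,\Gamma)\le R_{\rm c}(D,\Gamma), \tag{5}$$
and $R_{\rm f}$ is also a lower bound for codes with feedback. If the outcome $Z$ is a deterministic function of $(X,A)$, the four functions coincide.

The proof is in Appendix A. The case of equality adapts the tree construction used in source coding with feedforward [11], [6, Corollary 2].

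When the encoder cannot predict the outcomes, (5) does not limit the ratio $R_1/R$. Our main result does.

*Proposition 2:* For every $\epsilon>0$ and $0<\eta<1$,
$$R_{\rm c}\!\left(\frac{D}{1-\eta}+\epsilon,\ \frac{\Gamma}{1-\eta}\right)\le\left(1+\frac{3\kappa\Gamma}{\eta^2\epsilon}\right)R(D,\Gamma). \tag{6}$$
In particular,
$$R_1(2D+\epsilon,2\Gamma)\le\left(1+\frac{12\kappa\Gamma}{\epsilon}\right)R(D,\Gamma). \tag{7}$$

The proof is in Appendix B, and the idea is the following. The encoder simulates the returning decoder $t$ times, with the same message and with fresh $Y^n$ and noise. All the decisions in these runs draw on a single message, so together they carry at most $R$ bits per sample. In some run they thus carry at most $R/t$ bits. The decisions about a sample in that run can then be imitated from that sample's own record and earlier traces. Describing the earlier traces takes $R+(t-1)\kappa\Gamma$ bits per sample, and $t$ of order $R/\epsilon$ suffices.

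*Remark 2:* If $\kappa=0$, letting $\eta,\epsilon\to0$ in (6) gives $R=R_1=R_{\rm c}$. This is the case when $X$ and $Y$ are independent and the measurements depend only on $(Y,A)$.

*Remark 3:* If $T$ is a function of $X$ alone, the inequality $F\ge I(X;\hat T)-\kappa\Gamma$ shows that measurements save at most $\kappa\Gamma$ bits relative to the ordinary rate-distortion function. Hence $R_1\le R+\kappa\Gamma$. The next example shows that no such additive bound holds for functions that involve $Y$.

### A. A Storage Example

*Proposition 3:* Let $0<\epsilon\le1/12$ and $\Gamma\ge24\epsilon$. For every sufficiently large integer $K$, there is a problem with $L=3$, $\kappa\le8$, a binary $T$ and Hamming distortion, for which
$$R(\epsilon,\Gamma)\le \frac{384\,\epsilon}{\Gamma}K\quad\text{and}\quad R_1(3\epsilon,\Gamma')\ge 2K\ \text{ for every }\Gamma'. \tag{8}$$

Combine this with (7). In the stated range, the supremum of $R_1(3\epsilon,2\Gamma)/R(\epsilon,\Gamma)$ over problems with $\kappa\le8$ and $0<R(\epsilon,\Gamma)<\infty$ lies between $\Gamma/(192\epsilon)$ and $97\Gamma/\epsilon$. The condition $\kappa\le8$ only fixes the unit of cost.

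In the example, $X=(X[1],\dots,X[K])$ is a file of $K$ independent uniform bytes, and $Y=(S,T)$ is independent of $X$. With probability $\theta=12\epsilon$ the file is *locked*. In that case $S$ is uniform on $[1,K]$ and $T$ is an independent uniform bit. Otherwise $S=K+1$ and $T=0$. There are two kinds of action:

- A *status* action costs $\theta$ and returns $S$.
- A *read* action specifies a byte $c$ and a set $\mathcal K\subseteq[1,K]$, and costs $1+|\mathcal K|$. It returns $S$ and the bytes $X[k]$ with $k\in\mathcal K$ and $k<S$. If the file is locked and $c=X[S]$, the action *opens* the file: it also returns $T$ and the remaining bytes indexed by $\mathcal K$.

The value of $S$ is independent of $(X,A_1)$ and is known after the first measurement, so it contributes nothing to $J$. Given $S$, a read action has at most $3\cdot256^{|\mathcal K|}$ outcomes. Therefore $\kappa\le8$.

The returning code uses parity groups, as in disk arrays [12]. Let $N=\lfloor\Gamma/(24\epsilon)\rfloor\ge\Gamma/(48\epsilon)$ and $K\ge N^2/\epsilon$. The encoder splits the files into groups of $N$ and sends the bytewise XOR of each group, at rate $8K/N\le384\epsilon K/\Gamma$. The decoder treats each group as follows.

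1) It takes the status of every file. If two locked files have the same value of $S$, it gives up on the group. Otherwise, let $\mathcal S$ be the set of lock positions.

2) From each file $i$, it reads the positions of $\mathcal S$ below $S_i$, if there are any, using an arbitrary $c$.

3) It returns to the locked files in increasing order of $S_i$. It computes $X_i[S_i]$ from the parity, opens file $i$, and with the same action reads the positions of $\mathcal S$ above $S_i$.

The parity can be used in Step 3 because byte $S_i$ of every other file $i'$ is known. It was read in Step 2 if $S_{i'}>S_i$, and earlier in Step 3 if $S_{i'}<S_i$. Errors therefore occur only if the decoder gives up, which has probability at most $N^2/K\le\epsilon$.

With $\nu$ locked files, the decoder requests at most $\nu(N-1)$ bytes. It uses at most $\nu(N-1)$ read actions in Step 2 and at most $\nu$ in Step 3. The cost of the group is thus at most $N\theta+\nu(2N-1)$. Since $\mathrm E[\nu]=N\theta$, the expected cost per file is at most $2N\theta\le\Gamma$. This proves the first bound in (8).

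A single-visit decoder, in contrast, must arrive at a file ready to open it at a position that it does not yet know. This gives the second bound in (8), as shown in Appendix C.

## IV. Lossless Recovery at Small Cost

In this section $T=X$, the distortion is Hamming, and $D=0$. The constant $\kappa$ is defined through plans that depend freely on $X$, as if the encoder could advise the decoder after each outcome. It is nevertheless attained with a one-way message.

*Proposition 4:* For lossless recovery of $X^n$,
$$\lim_{\Gamma\downarrow0}\frac{H(X)-R(0,\Gamma)}{\Gamma}=\kappa. \tag{9}$$
The limit is the same for codes with feedback.

The proof is in Appendix D. At small cost most samples are not measured, and the encoder can point the decoder to rare blocks with any desired joint distribution. In the blocks that we use, some samples store every installment that a feedback code might send about the others. The decoder pays only for the installments that it reads. Their cost is not wasted, since the samples holding them are also part of the source.

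*Remark 4:* For single-visit codes, the limit is $\kappa_1=\sup I(X;O)/\mathrm E[\Lambda(O)]$, where the supremum is over pmfs of $X$ and *fixed* plans with positive cost. This is a capacity per unit cost, as in [13]. Achievability is Step 1 of Appendix D with $N=1$. For the converse, the sample and the measurement rule of a visit are fixed given $M$ and the earlier outcomes. The chain rule over visits then gives $I(X^n;O^n|M)\le n\kappa_1\Gamma$, and Fano's inequality gives $R_1(0,\Gamma)\ge H(X)-\kappa_1\Gamma$.

*Example 1:* The constant $\kappa$ can be exponential in $\kappa_1$. Let $K\ge10$, let $X$ be uniform on $\mathbb F_2^{2K}$, and let $Y$ be an independent uniform $K\times2K$ binary matrix. Take $L=2$ and unit costs. One action returns $Y$. Each other action is a guess $a\in\mathbb F_2^K$, which returns $Y$, and also $X$ if $YX=a$.

The $X$-dependent plan that reads $Y$ and then guesses $YX$ has $J=H(X|Y,YX)\ge K$. Hence $\kappa\ge K/2$.

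A fixed plan makes at most two guesses before learning $X$, and each is a function $a(Y)$. For distinct $x$, the events $\{Yx=a(Y)\}$ have pairwise intersections of probability at most $2^{-K}$. Fewer than $4K$ of them can have probability at least $1/(2K)$, since the union of $4K$ such events would have probability at least $2-8K^22^{-K}>1$. So every $x$ outside a set of at most $8K-2$ values is revealed with probability at most $1/K$.

Let $\tilde X$ equal $X$ if it is revealed, and a blank otherwise. The record is a function of $(Y,\tilde X)$. For every pmf of $X$, we get
$$I(X;O)\le H(\tilde X)\le\log(8K)+\frac1K\cdot2K .$$
Hence $\kappa_1\le\log K+5$.

## V. Concluding Remarks

Adapting the actions across samples, which is useless in the sequential models of [3]–[6], can reduce the rate by an unbounded factor once the decoder may return to a sample. With the slack in (7), the worst-case factor is of order $\kappa\Gamma/\epsilon$ when this quantity is large. For lossless recovery, returning matches feedback to first order in the cost. We have obtained $R(D,\Gamma)$ exactly only in the cases of Proposition 1 and Remark 2. The numerical constants, and the dependence of (6) on $\eta$, are not claimed to be optimal.

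## Appendix A: Proof of Proposition 1

The objectives and constraints in (4) are continuous on a compact set. An upper bound on $R_{\rm f}$ or $R_{\rm c}$ that holds at $(D+\xi,\Gamma+\xi)$ for all $\xi>0$ therefore holds at $(D,\Gamma)$. We accordingly omit the slack $\xi$ in Appendices A and B.

*Repeated runs.* Fix an $(n,R,D,\Gamma)$ code and an integer $t\ge1$. Run the decoder $t$ times with the same $X^n$ and $M$, drawing $Y^n$ and the noise afresh each time. We realize this with i.i.d. variables $\Omega_{ij}$, independent of $X^n$. In run $j$, the hidden variable and the outcomes of sample $i$ are functions of $X_i$, $\Omega_{ij}$ and the actions applied to that sample. Let $V_{ij}$ be the trace of sample $i$ in run $j$.

Once $X^n$ and all $\Omega_{i'j}$ with $i'\neq i$ are fixed, the decisions about sample $i$ in run $j$ depend only on its record. They thus follow a plan $U_{ij}$. Moreover, $(X_i,U_{i1},\dots,U_{it})$ is independent of $(\Omega_{i1},\dots,\Omega_{it})$.

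Choose $i$ uniformly at random and drop it from the notation. Then $V_j$ is the trace in an experiment of Sec. II-B with distortion at most $D$ and cost at most $\Gamma$. Given $V^{j-1}=w$, the pair $(X,U_j)$ is still independent of $\Omega_j$. So, conditionally, $V_j$ is the trace in the experiment defined by $p(x,u_j|w)$. Let $J_j$ and $F_j$ be the quantities (2) for this experiment, averaged over $w$. By (2) and (3),
$$I(X;V_j|V^{j-1})=F_j+J_j,\qquad F_j\ge0,\qquad J_j\le\kappa\Gamma. \tag{10}$$

*Lemma 1:* For every $t$, we have $\sum_{j=1}^tF_j\le R$.

*Proof:* Define
$$\omega(o|x)=\sum_y p(y|x)\prod_l p(z_l|x,y,a_l).$$
Given $(x,u)$, a record $o$ that is consistent with $u$ is reached with probability $\omega(o|x)$. Hence, in every experiment, the conditional probabilities of the outcomes in $o$, given $X=x$ and the preceding part of the record, have product $\omega(o|x)$.

Let $\rho(v^t)$ be the product, over all outcomes in $v^t$, of the conditional probability of that outcome given everything that precedes it in $v^t$, without conditioning on $X$. Conditional pmfs given null events are chosen arbitrarily. Then
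$$\sum_jJ_j=\mathrm E\log\frac{\prod_j\omega(O_j|X)}{\rho(V^t)} .$$
Subtract this from $I(X;V^t)$ and write out the average over $i$. With $V_i^t=(V_{i1},\dots,V_{it})$, we obtain
$$n\sum_jF_j=\mathrm E\log\prod_{i=1}^n\frac{p(X_i|V_i^t)\,\rho(V_i^t)}{p(X_i)\prod_j\omega(O_{ij}|X_i)}, \tag{11}$$
where $p(x|v^t)$ is the conditional pmf for the uniformly chosen sample.

For an array $\mathbf v=(v_{ij})$, let $\chi(m,\mathbf v)=1$ if the decoder with message $m$, when answered with the outcomes listed in $\mathbf v$, produces exactly $\mathbf v$. Let $\chi(m,\mathbf v)=0$ otherwise. Then
$$\Pr[x^n,m,\mathbf v]\le\chi(m,\mathbf v)\prod_i\Big[p(x_i)\prod_j\omega(o_{ij}|x_i)\Big]. \tag{12}$$
Apply Jensen's inequality to (11), use (12), and sum over $x^n$. This gives
$$n\sum_jF_j\le\log\sum_m\sum_{\mathbf v}\chi(m,\mathbf v)\prod_i\rho(v_i^t).$$
For each $m$, the inner sum equals one. It is the total probability of all arrays when each sample answers the decoder according to the conditional pmfs that define $\rho$. As there are at most $2^{nR}$ messages, the lemma follows. ∎

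The case $t=1$ gives $R\ge R_{\rm f}$. For $t=1$, both the construction of the plans and (12) remain valid with feedback, taking $m$ to be the concatenation of the installments.

For $R_1\le R_{\rm c}$, the encoder describes a sequence $U^n$ that is jointly typical with $X^n$, at any rate above $I(X;U)$. The decoder executes $U_i$ on sample $i$.

Finally, suppose that $Z$ is a function of $(X,A)$, and fix $p(u|x)$. Let $\sigma(b|x,o)$ and $q(b|o)$ be the probabilities of decision $b$ on reaching record $o$, with and without conditioning on $X=x$. Given $x$, generate a plan $U'$ as follows. Draw the decisions successively from $\sigma$ along the path that they and $x$ determine. Draw the decisions at all other records independently from $q$.

The law of $(X,Y,V)$ is unchanged. The ratio of $p(u'|x)$ to the pmf $\prod_oq(u'(o)|o)$ is the product of $\sigma/q$ along the path. Hence
$$I(X;U')\le\mathrm E\log\prod_{\text{path}}\frac{\sigma}{q}=F,$$
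and $R_{\rm c}\le R_{\rm f}$. ∎

## Appendix B: Proof of Proposition 2

Take an $(n,R,D,\Gamma)$ code with $R>0$. Set $\delta=\eta^2\epsilon/3$ and $t=\lceil R/\delta\rceil$. By Lemma 1, some $j\le t$ has $F_j\le\delta$. Let $W=V^{j-1}$. By (10) and Lemma 1,
$$I(X;W)\le R+(t-1)\kappa\Gamma\le R\,(1+\kappa\Gamma/\delta). \tag{13}$$
We now construct a plan from $W$ alone.

Let $P$ be the law of $(W,X,Y,V_j)$, where $Y$ is the hidden variable of run $j$. Let $\sigma(b|x,w,o)$ and $q(b|w,o)$ be the conditional probabilities under $P$ of decision $b$ on reaching record $o$. The probability that $U_j$ is consistent with a trace $v$, given $(x,w)$, is the product of $\sigma$ over the decisions in $v$. Therefore
$$P(w,x,y,v)=p(w,x)\,p(y|x)\prod_lp(z_l|x,y,a_l)\prod_{(o,b)}\sigma(b|x,w,o),$$
where $(o,b)$ ranges over the decisions in $v$ and the records at which they are made.

Let $Q$ be the same law with $q$ in place of $\sigma$. It describes a decoder that knows only $W$ and draws its decisions from $q$. The relative entropy of $P$ with respect to $Q$ is $F_j$ bits, and so at most $\delta$ nats. Applying $\ln s\le s-1$ to $s=\psi Q/P$ gives, for every positive function $\psi$,
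$$\delta\ge \mathrm E_P[\ln\psi]+1-\mathrm E_Q[\psi]. \tag{14}$$
Take $\psi=1-\eta d$ and use $\ln(1-\eta d)\ge-\eta d/(1-\eta)$. This yields
$$\mathrm E_Q[d]\le\frac{D}{1-\eta}+\frac\delta\eta. \tag{15}$$

To control the cost, write $P(w,o)$ and $Q(w,o)$ for the probabilities that $W=w$ and the record $o$ is reached. Call $(w,o)$ *bad* if $P(w,o)<(1-\eta)Q(w,o)$, and let $\mathcal B$ be the event that a bad pair is reached. Partitioning $\mathcal B$ by the first bad pair gives $P(\mathcal B)\le(1-\eta)Q(\mathcal B)$. Then (14) with $\psi=1-\eta1_{\mathcal B}$ gives
$$\delta\ge Q(\mathcal B)\,[\eta+(1-\eta)\ln(1-\eta)]\ge \frac{\eta^2}{2}Q(\mathcal B). \tag{16}$$

Modify the decoder so that it stops at the first bad pair and outputs an arbitrary estimate. By (15) and (16), its distortion is at most
$$\frac D{1-\eta}+\frac\delta\eta+\frac{2\delta}{\eta^2}\le\frac D{1-\eta}+\epsilon .$$
Its expected cost is at most
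$$\sum_{(w,o)\text{ not bad}}Q(w,o)\sum_aq(a|w,o)\Lambda(a)\le\frac1{1-\eta}\sum_{w,o}P(w,o)\sum_aq(a|w,o)\Lambda(a)\le\frac\Gamma{1-\eta}.$$

Drawing all decisions of this decoder in advance, given $W$, produces a plan $U$ with $I(X;U)\le I(X;W)$. Together with (13), this proves (6) on letting $R\downarrow R(D,\Gamma)$. Inequality (7) follows from (5) with $\eta=1/2$. ∎

## Appendix C: The Lower Bound in Proposition 3

Consider a single-visit code of rate $R$ and distortion at most $3\epsilon+\xi$. Let $\Pi_i$ be the tree of actions that the decoder is about to follow when it arrives at file $i$. The tree is empty if the file is never visited. It is a function of $X^n$ and the $Y_{i'}$ with $i'\ne i$, so $Y_i$ is independent of $(X_i,\Pi_i)$. Let $(X,\Pi)$ denote $(X_i,\Pi_i)$ for a uniform $i$.

List the files as $i_1,\dots,i_n$ in the order of the visits, followed by the unvisited files in increasing order. Given $(M,Y^n)$, both $i_r$ and $\Pi_{i_r}$ are functions of $X_{i_1},\dots,X_{i_{r-1}}$. Since $Y^n$ is independent of $(X^n,M)$,
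$$H(X^n|M)=\sum_{r=1}^nH(X_{i_r}|X_{i_1},\dots,X_{i_{r-1}},M,Y^n)\le\sum_{r=1}^nH(X_{i_r}|\Pi_{i_r})\le nH(X|\Pi).$$
Thus $R\ge I(X;\Pi)$.

The rest is the usual argument for the augmented index problem, which originates in [14]. Suppose that $S=k\le K$. Until the file is opened, the outcomes depend only on $k$, $\Pi$ and $X[1],\dots,X[k-1]$. These variables therefore determine a list of at most three bytes, and the file is opened exactly when $X[k]$ is on the list. Let $s_k$ be the probability that $X[k]$ is on this list, which is unaffected by conditioning on $S=k$. Fano's inequality for lists gives
$$H(X[k]\mid\Pi,X[1],\dots,X[k-1])\le1+s_k\log3+8(1-s_k)\le 9-6s_k .$$
Summing over $k$ gives $I(X;\Pi)\ge K(6s-1)$, where $s$ is the average of the $s_k$.

If a locked file is never opened, flipping its bit $T$ changes nothing that the decoder sees. The distortion is therefore at least $\theta(1-s)/2=6\epsilon(1-s)$. Hence $s\ge1/2-\xi/(6\epsilon)$, and letting $\xi\to0$ gives $R_1(3\epsilon,\Gamma')\ge2K$. The cost constraint was not used. ∎

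## Appendix D: Proof of Proposition 4

At $D=0$ we have $\hat T=X$ in (4), so $F=H(X)-J\ge H(X)-\kappa\Gamma$. Proposition 1 then gives the converse, with or without feedback. For achievability we may assume that $\kappa>0$.

A *reader* consists of an integer $N$, a pmf $\mu$ on $\mathcal X^N$, and an action function for $N$ samples that uses no message and has positive cost. Draw $X^N$ from $\mu$ and each $Y_i$ independently from $p(y|X_i)$. Let $I=I(X^N;O^N)$, and let $C$ be the expected total cost. Define $\kappa^*$ as the supremum of $I/C$ over all readers.

We have $\kappa^*<\infty$, since $I\le H(O^N)\le C\log|\mathcal Z|/\min_a\Lambda(a)$. We also have $\kappa^*>0$. Indeed, $\kappa>0$ implies that $\omega(o|x)$ depends on $x$ for some record $o$, so applying the actions of $o$ to one sample is informative.

*Step 1: Readers give source codes.* Fix a reader, and view each block $X^N$ of the source as one symbol. Since $p(x)>0$, for all small $\alpha>0$ there is a binary variable $G$ with
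$$\Pr[G=1,X^N=x^N]=\alpha\mu(x^N).$$
As in [3], the encoder describes a sequence of flags $G$ that is jointly typical with the blocks. The decoder applies the reader to the flagged blocks, and random binning conveys the rest. The rate per block is
$$I(X^N;G)+H(X^N|G,O^N)=NH(X)-\alpha I,$$
and the cost per block is $\alpha C$. Thus $R(0,\Gamma)\le H(X)-(I/C)\Gamma$ for all small $\Gamma$. It remains to show that $\kappa^*\ge\kappa$.

*Step 2: Readers give storage.* Fix $0<\beta<\kappa^*$ and a reader with $I/C>\beta$. It defines a discrete memoryless channel from $x^N$ to $o^N$, whose input cost is the expected measurement cost. Apply the channel coding theorem with an input cost constraint [10, Ch. 3]. For large $b$, every $b$-bit string can be represented by a finite array of source symbols, which we call a *store*. The string can be read from its store at expected cost at most $b/\beta$, with maximal error probability tending to zero.

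*Step 3: A code with feedback.* Fix any $p(x,u)$ with $J>0$. Let $\gamma$ be its expected cost and $H$ the entropy of its $X$-marginal, and let $X^n$ be i.i.d. with this marginal. Consider a code with $L$ rounds.

In round $l$, both ends know the earlier actions and outcomes. The encoder describes a vector of actions $A_l$ that is jointly typical with them and with $X^n$. By the covering lemma, any rate above $I(X;A_l|A^{l-1},Z^{l-1})$ suffices. Given $X^n$ and the past, the new outcomes are independent, with conditional pmfs $\omega(o,a,z|x)/\omega(o|x)$, as in the single-letter experiment. Joint typicality therefore persists, by the conditional typicality lemma. A final installment, of any rate above $H(X|O)$, identifies $X^n$.

By the chain rule, these rates sum to $H-J$. So, for any $\xi>0$, there are deterministic feedback codes with $L+1$ installments, each of length growing with $n$, and with vanishing error probability. Their total length is at most $n(H-J+\xi)$ and their expected cost is at most $n(\gamma+\xi)$.

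*Step 4: Removing the feedback.* Draw $X^n$ as in Step 3. Take each $l\in[1,L+1]$ and each possible list of outcomes of the rounds before $l$. Append to $X^n$ a separate store holding the $l$th installment that the encoder would send after those outcomes. This defines a pmf $\mu$ on a finite array of source symbols.

The new reader acts as the decoder of Step 3. Whenever it needs an installment, it reads the store indexed by the outcomes that it has seen. It reads only $L+1$ stores, and so recovers $X^n$ with probability tending to one. By Fano's inequality and Steps 2 and 3, this reader has
$$I\ge nH-o(n),\qquad C\le n(\gamma+\xi)+\frac{n(H-J+\xi)}\beta+o(n).$$
Letting $n\to\infty$, $\xi\to0$ and $\beta\to\kappa^*$ gives
$$\kappa^*\ge\frac{H}{\gamma+(H-J)/\kappa^*},$$
which rearranges to $\kappa^*\ge J/\gamma$. Taking the supremum over $p(x,u)$ proves $\kappa^*\ge\kappa$. ∎
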